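# Error bounds of guaranteed accuracy for linear complementarity problems of $B_\pi^R$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** For rational $n\times n$ $B_\pi^R$-matrices with $\pi>0$, an error bound for the linear complementarity problem (LCP) is obtained that can be computed in polynomial time and exceeds the best possible constant by a factor $O(\min\{n,\max_i\pi_i^{-1/4}\})$. For $B$-matrices this factor is $O(n^{1/4})$. For $n\ge2$ the bound is never larger than that of Orera and Peña, which can overestimate by an arbitrarily large factor for fixed $n$ and $\pi$. Under the Hypergraph Dense versus Random conjecture, it is also shown that no polynomial-time bound for $B$-matrices achieves a factor $O(n^{1/5-\delta})$ with $\delta>0$.

**Keywords** Error bounds, Linear complementarity problems, $B_\pi^R$-matrices, Submodular functions, Optimal stopping

**Mathematics Subject Classification** 90C33 · 90C31 · 65G50 · 68W25

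## 1 Introduction

This paper studies how accurately the error constant of an LCP with a $B_\pi^R$-matrix can be bounded. The LCP asks for $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. If $M$ is a $P$-matrix, it has a unique solution $x^*$ [4], and Chen and Xiang [1] proved that

$$\|x-x^*\|_\infty\le\kappa(M)\,\|\min(x,Mx+q)\|_\infty,\qquad \kappa(M):=\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty, \tag{1}$$

where $D=\operatorname{diag}(d)$ and $M_D=I-D+DM$. The maximum is attained at some $d\in\{0,1\}^n$ [5]. For that $d$ and a suitable $q$, the residual equals $M_D(x-x^*)$ near $x^*$. So $\kappa(M)$ is the least constant valid for all $q$ and $x$.

The class of $B_\pi^R$-matrices [13] contains the $B$-matrices [15]. Upper bounds for $\kappa(M)$ were given in [6, 8, 12] for $B$-matrices and in [7, 9, 14] for $B_\pi^R$-matrices. Our starting point is Theorem 6 of Orera and Peña [14], recalled in (3) below. These bounds split off a rank one matrix and estimate two factors separately, which can lose an arbitrarily large factor (see Example 1). We know of no published polynomial-time bound for the whole class whose ratio to $\kappa(M)$ is controlled by $n$ and $\pi$ alone. Theorem 1 gives such a bound. Its absolute constant is large and has not been optimized, and no claim of practical speed is made.

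Several ideas are borrowed. Chlamtáč, Dinitz and Makarychev [2] attack the Minimum $k$-Union problem by guessing a vertex and solving a relaxation on the hyperedges through it. This suggested Case 5 of our proof, and Section 5 uses their hard instances. Replacing a size constraint by a linear term in a submodular minimization appears in Svitkina and Fleischer [17]. Lemma 3 is an optimal stopping version of the supermodularity of hitting times (see [3]).

Section 2 gives an explicit refinement of the bound of [14] and relates $\kappa(M)$ to a system of inequalities. Section 3 uses this system to bound $\|M_D^{-1}\|_\infty$ from below. The main theorem and an example are in Section 4. Section 5 contains the conditional limit on the accuracy.

We end with some notation. A $P$-matrix has positive principal minors, and a $Z$-matrix has nonpositive off-diagonal entries. A $Z$-matrix with positive row sums has a nonnegative inverse. We write $V=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $t^\pm=\max\{\pm t,0\}$, and $z(S)=\sum_{k\in S}z_k$ for $S\subseteq V$. The symbols $\wedge,\vee$ denote minimum and maximum. A set function $f$ is *submodular* if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$, and *supermodular* if $-f$ is submodular.

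## 2 Preliminary results on $B_\pi^R$-matrices

**Definition 1** ([13]) Let $\pi\in\mathbf R^n$ satisfy $0<\bar\pi:=e^T\pi\le1$. A real matrix $M=(m_{jk})$ is a *$B_\pi^R$-matrix* if $R:=Me>0$ and $m_{jk}<\pi_kR_j$ for all $k\ne j$. It is a *$B$-matrix* if this holds with $\pi=e/n$.

We assume $\pi>0$, so that $M$ is a $P$-matrix [13], [14, Theorem 1]. We write $\kappa=\kappa(M)$. If $\|M_Dx\|_\infty\le1$ for some $d\in[0,1]^n$, then

$$x_j>1\Rightarrow(Mx)_j\le1,\qquad x_j<-1\Rightarrow(Mx)_j\ge-1. \tag{2}$$

Let $\gamma_j=\max_{k\ne j}\{0,m_{jk}/\pi_k\}$. By Proposition 2 of [14], $B^+=M-\gamma\pi^T$ is a $Z$-matrix with positive row sums $\beta_j=R_j-\gamma_j\bar\pi$. With $b=\max_j\{1,1/\beta_j\}$, Theorem 6 of [14] reads, for $n\ge2$,

$$\kappa\le b\,\max_j\{1/\pi_j-1\}. \tag{3}$$

The same data give a somewhat better bound.

**Proposition 1** *If $M$ is a $B_\pi^R$-matrix with $\pi>0$, then*
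$$\kappa\le\kappa_0:=\max_j\left\{b,\ \frac{1+\gamma_j(\bar\pi-\pi_j)b}{\beta_j+\gamma_j\pi_j}\right\}.$$
*For $n\ge2$, $\kappa_0$ does not exceed the bound (3).*

*Proof* Let $\|M_Dx\|_\infty\le1$. Changing sign if necessary, assume $\pi^Tx\le0$. If a smallest component $x_j$ is below $-1$, then (2) gives $-1\le(B^+x)_j\le\beta_jx_j$. Hence $x\ge-be$. If a largest component $x_j$ exceeds $1$, then
$$1\ge(Mx)_j\ge\beta_jx_j+\gamma_j\bigl(\pi_jx_j-(\bar\pi-\pi_j)b\bigr).$$
This proves the bound. Since $1\le b\beta_j$, the $j$th fraction is at most $b\max\{1,1/\pi_j-1\}$. Finally, $\min_j\pi_j\le1/2$ when $n\ge2$. □

Put $K=\max_j1/\pi_j$. Replacing $\pi$ by $\pi/\bar\pi$ preserves Definition 1 and the inequalities $\pi_j\ge1/K$, so from now on $e^T\pi=1$. We use the decomposition of [9] with its parameter set to zero:
$$M=L+R\pi^T,\qquad (Lx)_j=\sum_{k\ne j}\ell_{jk}(x_j-x_k),\qquad \ell_{jk}=\pi_kR_j-m_{jk}>0.$$

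**Definition 2** A pair $(x,t)\in\mathbf R^n\times\mathbf R$ is *$\varepsilon$-admissible* if $(Lx+tR)_j\le\varepsilon$ whenever $x_j>0$, and $(Lx+tR)_j\ge-\varepsilon$ whenever $x_j<0$.

To any pair $(x,t)$ we associate a vector $d\in[0,1]^n$ as follows. With $z=Lx+tR$, let $d_j=0$ if $x_j=0$, let $d_j=x_j/(x_j-z_j)$ if $x_jz_j<0$, and let $d_j=1$ otherwise. Put $N_D=\max\{1,\|M_D^{-1}\|_\infty\}$.

**Lemma 1** *Let $(x,t)$ be $\varepsilon$-admissible, with associated vector $d$. If $\pi^Tx\le t+\varepsilon$, then $\max_jx_j\le3\varepsilon N_D$. Otherwise, $\max_j(-x_j)\le\varepsilon N_D$.*

*Proof* The vector $p=(I-D)x+Dz$ satisfies $\|p\|_\infty\le\varepsilon$, and
$$x=M_D^{-1}p+(\pi^Tx-t)\,w,\qquad w:=M_D^{-1}DR.$$
So it suffices to show that $0\le w\le2N_De$. The upper bound follows from $w=e-M_D^{-1}(e-d)$. If all $d_j<1$, then $I-D+DL$ is a $Z$-matrix with positive row sums. Thus $w'=(I-D+DL)^{-1}DR\ge0$, and $w=w'/(1+\pi^Tw')\ge0$. The general case follows by continuity. □

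Conversely, $\kappa$ is witnessed by an admissible pair whose parameters lie in a short list. Let $\bar R=\max\{1,\|R\|_\infty\}$.

**Lemma 2** *If $\kappa\ge5$, there are a power of two $\varepsilon\in[1/\kappa_0,5/\kappa]$, an $\varepsilon$-admissible pair $(x,t)$ and an index $i$ such that*
$$x_i=\max_jx_j\ge1,\qquad \pi^Tx\le t+\varepsilon,$$
*and either $t=0$ or $|t|$ is a power of two in $[1/(\bar R\kappa_0),2]$.*

*Proof* Choose $D,z,i$ with $\|M_Dz\|_\infty=1$ and $z_i=\|z\|_\infty=\kappa$. Let $t_0=\pi^Tz$ and $\tilde z_j=\operatorname{sign}(z_j)(|z_j|-1)^+$. If $z_j>1$, then $\tilde z_j-\tilde z_k\le z_j-z_k$ for every $k$. The reverse inequality holds if $z_j<-1$. By (2), $(\tilde z,t_0)$ is $1$-admissible. Also $\pi^T\tilde z\le t_0+1$.

If $|t_0|\bar R\le1$, take $x=\tilde z/(\kappa-1)$ and $t=0$. Otherwise take $(x,t)=\lambda(\tilde z,t_0)$, where $1\le\lambda(\kappa-1)<2$ and $\lambda|t_0|$ is a power of two. In both cases the power of two $\varepsilon\in[2/(\kappa-1),4/(\kappa-1))$ has the required properties. □

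## 3 Lower bounds for the norms of the inverses

In this section $\kappa\ge5$, and $x,t,\varepsilon,i$ are as in Lemma 2. We can enumerate the possible values of $t,\varepsilon,i$. The vector $x$ and the set
$$W^*=\{k:\ x_k>x_i-1/2\}$$
are unknown and occur only in proofs. Observe that $x_k>1/2$ on $W^*$. Set
$$\omega=\min\{n,\lceil K^{1/4}\rceil\},\qquad\alpha=64\omega,\qquad g=\varepsilon e+t^+R.$$

Let $X$ be the continuous-time Markov chain on $V$ with jump rates $\ell_{jk}$. The subscripts in $E_j,P_j$ and $E_\pi,P_\pi$ give its initial state or distribution. For a vector $w$, the symbol $\int_0^\tau w$ denotes the time integral of $w(X)$, the component of $w$ at the current state. Let $\sigma_W\ge0$ be the first time at which $X$ is in $W$.

A *clock with rate $w\ge0$* rings with intensity $w_j$ while $X$ is at $j$. Different clocks are independent given $X$, and stopping times refer to the joint history of the chain and the clocks. For a stopping time $\tau$ of finite mean, the expected number of rings up to $\tau$ is $E\int_0^\tau w$. The analogous formula holds for jumps, and Dynkin's formula gives

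$$E\,x(X_\tau)=E\,x(X_0)-E\int_0^\tau Lx. \tag{4}$$

We also use standard facts on optimal stopping of a finite chain that is ended by a clock with positive rate [16, Chapters 6 and 11]. The value vector is the solution of a linear program, and it is unchanged by allowing randomized, history-dependent rules. It satisfies the Bellman equation for continuing wherever it exceeds the reward for stopping.

For $a>0$, let $H_a(W)$ be the probability that the chain started at $i$ visits $V\setminus W$ before a clock with rate $a(\varepsilon e+t^-R)$ rings. It is the probability that a random set meets $V\setminus W$. Hence $H_a$ is submodular, it is nonincreasing in $W$ and in $a$, and
$$H_a(W\cap W')\le H_a(W)+H_a(W').$$
It can be evaluated by solving a linear system.

Let $\tau_a$ be the earlier of that first ring and the exit from $W^*$. On $W^*$ we have $Lx\le\varepsilon e+t^-R-t^+R$. Since $x_i$ is the largest component of $x$, (4) gives

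$$\tfrac12H_a(W^*)+t^+E_i\int_0^{\tau_a}R\le\frac1a,\qquad\text{and so}\qquad H_a(W^*)\le\frac2a. \tag{5}$$

Let $\zeta$ be the first ring of a clock with rate $\alpha g$, so that $E\int_0^\zeta g=1/\alpha$ from any initial state. For each $k$, we also run a clock with rate $\alpha\ell_{jk}$ at $j\ne k$ and rate $0$ at $k$. When it rings we say that $k$ is *marked*. Let $\mu_W$ be the first time at which an element of $W$ is marked.

A *gain* is a process $G(\tau)=c+\int_0^\tau\theta g$, where $c\in[0,\varepsilon+t^+]$ is a constant and $\theta$ is an adapted process with values in $\{0,1\}$. The *full gain* $\bar G$ has $c=\varepsilon+t^+$ and $\theta\equiv1$. Put $Q(\tau)=t^-(1+\int_0^\tau R)$.

Given parameters $s\ge1$ and $a\ge2$, let $h=1/(8a)$ and define
$$y_j(W)=\sup_{\tau\le\zeta\wedge\sigma_W}E_j\Bigl[\int_0^\tau(sg-t^-R)-h\,\mathbf 1_{\{X_\tau\in W\}}\Bigr],$$
$$\Phi_G(W)=\sup_{\tau\le\zeta\wedge\sigma_W}E_\pi\bigl[sG(\tau)-Q(\tau)-h\,\mathbf 1_{\{X_\tau\in W\}}\bigr].$$

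**Lemma 3** *The functions $y_j$ and $\Phi_G$ are nonincreasing and supermodular in $W$.*

*Proof* Shrinking $W$ allows more stopping times and reduces the penalty, which gives monotonicity. Let $\tau,\tau'$ be allowed for $W,W'$, respectively. Then $\tau\wedge\tau'$ is allowed for $W\cup W'$, and $\tau\vee\tau'$ is allowed for $W\cap W'$. Apart from the penalties, this exchange preserves the sum of the two payoffs on every path. Moreover,
$$\mathbf 1_{\{X_{\tau\wedge\tau'}\in W\cup W'\}}+\mathbf 1_{\{X_{\tau\vee\tau'}\in W\cap W'\}}\le\mathbf 1_{\{X_\tau\in W\}}+\mathbf 1_{\{X_{\tau'}\in W'\}}.$$
Indeed, equality holds if $\tau=\tau'$. If $\tau<\tau'$, then $X_\tau\notin W'$, and the remaining case is symmetric. Taking expectations and suprema finishes the proof. □

**Definition 3** The triple $(W,s,a)$ is *good* if $H_a(W)\le1/2$ and either $\max_jy_j(W)\ge h$ or $\Phi_G(W)\ge0$ for some gain $G$.

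**Proposition 2** *From $\varepsilon,t$ and a good triple $(W,s,a)$ one obtains, by solving two linear programs, a vector $d\in[0,1]^n$ with $N_D\ge1/(96sa\varepsilon)$.*

*Proof* Put $\varepsilon'=4s\varepsilon$ and $t'=st^+-t^-$. Let $v\ge0$ be the value vector of the following stopping problem. We pay at rate $st^+R$. We receive $1/a$, and finish, when a clock with rate $a(\varepsilon'e+t^-R)$ rings. We may stop earlier with no reward, and must do so outside $W$. Then $v=0$ outside $W$, and wherever $v_j>0$,

$$(Lv)_j=a(\varepsilon'+t^-R_j)(1/a-v_j)-st^+R_j\le\varepsilon'-t'R_j. \tag{6}$$

We claim that $v_i\ge2h$. If $t\le0$, never stopping voluntarily gives $v_i\ge(1-H_a(W))/a\ge2h$. If $t>0$, the clock is the one that defines $H_{4sa}$. Stopping on leaving $W\cap W^*$ then gives
$$v_i\ge\frac{1-H_a(W)}a-\Bigl(\frac{H_{4sa}(W^*)}a+st\,E_i\int_0^{\tau_{4sa}}R\Bigr)\ge\frac1{2a}-\frac s{4sa}=2h,$$
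by (5) and $1/a\le s/2$.

The vector $y=y(W)$ equals $-h$ on $W$ and is nonnegative elsewhere. Wherever $y_j>0$,

$$(Ly)_j=sg_j-t^-R_j-\alpha g_jy_j\le\varepsilon'+t'R_j. \tag{7}$$

Let $c_1=\max_jv_j-h\ge h$ and $c_2=(\max_jy_j-h)^+$, and put
$$\hat x=(v-c_1e)^+-(y-c_2e)^+.$$
The first term is supported in $W$ and has maximum $h$. The second is supported outside $W$ and is at most $h$. Therefore $\hat x\ge v-c_1e$, with equality where $\hat x_j>0$. Likewise $-\hat x\ge y-c_2e$, with equality where $\hat x_j<0$. Since $L$ is a $Z$-matrix with $Le=0$, (6) and (7) show that $(\hat x,t')$ is $\varepsilon'$-admissible.

If $\max_jy_j\ge h$, then $\max_j\hat x_j=\max_j(-\hat x_j)=h$. Otherwise $c_2=0$ and, for some gain $G$,
$$0\le\Phi_G(W)\le\Phi_{\bar G}(W)=\pi^Ty+s\varepsilon+t',$$
so that $\pi^T\hat x\le-\pi^Ty\le t'+\varepsilon'$. In both cases Lemma 1 gives $h\le3\varepsilon'N_D$ for the vector $d$ associated to $(\hat x,t')$. □

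Good triples will be found with the next lemma.

**Lemma 4** *Let $U\subseteq V$ satisfy $H_a(U\cap W^*)\le1/4$. Let $\Lambda>0$, and let $\Phi$ be a set function with $\Phi(W)\le\Phi(U\cap W^*)+\Lambda$ for all $W\subseteq U$. Then every maximizer $W$ of $\Phi-4\Lambda H_a$ over the subsets of $U$ satisfies*
$$H_a(W)\le1/2,\qquad\Phi(W)\ge\Phi(U\cap W^*)-8\Lambda/a.$$

*Proof* With $W^\circ=U\cap W^*$, we have
$$4\Lambda\bigl(H_a(W)-H_a(W^\circ)\bigr)\le\Phi(W)-\Phi(W^\circ)\le\Lambda.$$
This gives the first claim. The second follows because $H_a(W^\circ)-H_a(W)\le H_a(W^\circ)-H_a(U)\le H_a(W^*)\le2/a$. □

By (5), the hypothesis on $U$ holds for $U=V$ whenever $a\ge8$.

## 4 Error bounds of guaranteed accuracy

We recall some facts on submodular functions (see [10, Chapters 6 and 10] and [11, Section 2]). Let $\varphi$ be submodular with $\varphi(\emptyset)=0$. Each ordering of the ground set has a *greedy vector*
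$$z_k=\varphi(\{j:j\preceq k\})-\varphi(\{j:j\prec k\}),$$
and $z(S)\le\varphi(S)$ for all $S$. If $\varphi$ has rational values computable in polynomial time, it can be minimized in polynomial time. If moreover $\varphi\ge0$, then by Edmonds' theorem some convex combination of greedy vectors is nonnegative. Such a combination, with its orderings, can be found in polynomial time.

**Theorem 1** *Let $M$ be an $n\times n$ $B_\pi^R$-matrix with $\pi>0$, where $M$ and $\pi$ are rational, and let $\omega=\min\{n,\lceil\max_j\pi_j^{-1/4}\rceil\}$. A vector $d\in[0,1]^n$ such that*

$$\|M_D^{-1}\|_\infty\le\kappa(M)\le2^{18}\omega\,\|M_D^{-1}\|_\infty \tag{8}$$

*can be computed deterministically, in time polynomial in the input length. Hence $\hat\kappa:=\min\{\kappa_0,\,2^{18}\omega\|M_D^{-1}\|_\infty\}$ can replace $\kappa(M)$ in the error bound (1), and*
$$\kappa(M)\le\hat\kappa\le2^{18}\omega\,\kappa(M).$$
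*For $n\ge2$, $\hat\kappa$ does not exceed the bound (3).*

*Proof* Only the second inequality of (8) needs proof, since the rest then follows from (1) and Proposition 1. We shall build a list of vectors $d$, including $d=0$, and return one with the largest $\|M_D^{-1}\|_\infty$. The vector $d=0$ suffices if $\kappa<5$. So let $\kappa\ge5$, and keep the notation of Section 3.

It is enough to produce a good triple with $sa\le8\alpha$. Indeed, Lemma 2 and Proposition 2 then give
$$\kappa\le5/\varepsilon\le3840\,\alpha N_D\le2^{18}\omega N_D.$$
We distinguish five cases, and discuss the computation afterwards.

*Case 1: $x_j=\min_kx_k<-1/(4\alpha)$.* Let $J=\{k:x_k<x_j+1/(4\alpha)\}$, on which $x$ is negative. Start the chain at $j$, and let $\tau$ be the earlier of $\zeta$ and the exit from $J$. On $J$ we have $-Lx\le g-t^-R$, so (4) gives
$$\frac1{4\alpha}P_j(X_\tau\notin J)+\frac12P_j(X_\tau\in W^*)\le E_j\int_0^\tau(g-t^-R).$$
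Here $P_j(X_\tau\notin J)=1-\alpha E_j\int_0^\tau g$. With $s=5/4$ and $a=\alpha$, it follows that $y_j(W^*)\ge1/(4\alpha)$. On the other hand, $y_j(W)\le5/(4\alpha)$ for all $W$.

Apply Lemma 4 with $U=V$, $\Phi=y_j$ and $\Lambda=1/\alpha$. The resulting set has $y_j(W)\ge1/(4\alpha)-8/\alpha^2\ge h$, because $\alpha\ge64$. So the triple is good.

In the remaining cases $x\ge-e/(4\alpha)$. Start the chain from $\pi$. Let $\tau^*$ be the earliest of $\zeta$, $\mu_{W^*}$ and the first time at which $x(X)\ge0$. Then $\tau^*\le\zeta\wedge\sigma_{W^*}$. Write $p=P_\pi(X_{\tau^*}\in W^*)$.

Marks in $W^*$ have $\alpha$ times the intensity of jumps into $W^*$, so $P_\pi(\tau^*=\mu_{W^*})\le\alpha p$. Also $P_\pi(\tau^*=\zeta)=\alpha E_\pi\int_0^{\tau^*}g$. Outside these two events, $x(X_{\tau^*})\ge0$. Hence, by (4),
$$\frac p2-\frac p4-\frac14E_\pi\int_0^{\tau^*}g\ \le\ E_\pi\,x(X_{\tau^*})\ \le\ t+\varepsilon+E_\pi\int_0^{\tau^*}(g-t^-R).$$
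This implies $p/4+E_\pi Q(\tau^*)\le\frac54E_\pi\bar G(\tau^*)$.

Let $\nu$ be the power of two with $\nu\le E_\pi\bar G(\tau^*)<2\nu$. It lies in $[\varepsilon,2]$. Since $\pi(W^*)\le p$ and $h\le1/4$, we obtain, for every gain $G$ and all $s\ge1$, $a\ge2$,

$$\pi(W^*)\le10\nu,\qquad\Phi_G(W)\ge sE_\pi G(\tau^*)-3\nu\quad\text{for }W\subseteq W^*. \tag{9}$$

*Case 2: $\nu\ge40/\alpha^2$.* Take $s=4$ and $a=\alpha$. By (9), $\Phi_{\bar G}(W^*)\ge\nu$. The function $\Phi_{\bar G}$ differs from $\pi^Ty$ by a constant, and $-h\le y_j\le4/\alpha$. So Lemma 4 applies with $U=V$ and $\Lambda=5/\alpha$. It gives $\Phi_{\bar G}(W)\ge\nu-40/\alpha^2\ge0$, and the triple is good.

Now assume $\nu<40/\alpha^2$. We first find a set that has few elements outside $W^*$. Let
$$T(W)=E_\pi\int_0^{\zeta\wedge\mu_W}g\ \in[0,1/\alpha].$$
This function is supermodular, since $\mu_{W\cup W'}=\mu_W\wedge\mu_{W'}$ and $\mu_{W\cap W'}\ge\mu_W\vee\mu_{W'}$. Put $w_k=\pi_k/(10\nu)+1/n$, and let $W_1$ minimize the submodular function
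$$f(W)=16H_\alpha(W)-\alpha T(W)+w(W).$$
By (5) and (9), $f(W^*)\le32/\alpha+2$. Thus $16H_\alpha(W_1)+w(W_1)\le7/2$, and so

$$H_\alpha(W_1)\le\tfrac7{32},\qquad H_\alpha(W_1\cap W^*)\le\tfrac14,\qquad\pi(W_1)\le35\nu. \tag{10}$$

Each ordering of $W_1$ splits the full gain into parts. Let
$$G_0(\tau)=\varepsilon+t^++\int_0^{\tau\wedge\mu_{W_1}}g,\qquad G_k(\tau)=\int_0^\tau\theta_kg\quad(k\in W_1),$$
where $\theta_k=1$ exactly when $k$ is the greatest element of $W_1$, in this ordering, that has been marked so far. Then $\bar G=G_0+\sum_{k\in W_1}G_k$, and
$$\rho_k:=E_\pi G_k(\zeta)=T(\{j\in W_1:j\succ k\})-T(\{j\in W_1:j\succeq k\})\ge0.$$

The function $\varphi(S')=f(W_1\setminus S')-f(W_1)$ is submodular and nonnegative on the subsets of $W_1$. Its greedy vector is $16z-\alpha\rho-w$, where $z$ is the greedy vector of $S'\mapsto H_\alpha(W_1\setminus S')-H_\alpha(W_1)$. Compute orderings whose greedy vectors for $\varphi$ have a nonnegative convex combination.

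Let $S=W_1\setminus W^*$. At least one of these greedy vectors has a nonnegative sum over $S$, and we fix its ordering. Then

$$\alpha\rho(S)+w(S)\le16z(S)\le16\bigl(H_\alpha(W_1\cap W^*)-H_\alpha(W_1)\bigr)\le32/\alpha. \tag{11}$$

*Case 3: $S=\emptyset$.* Then $W_1\subseteq W^*$, and $(W_1,4,\alpha)$ is good by (9) and (10).

If $S\ne\emptyset$, then (11) gives $1/n\le32/\alpha$. Thus $\omega<n$, and therefore $\alpha^4\ge2^{24}K$. Since $w_k\ge1/(10K\nu)$, (11) also gives

$$1\le|S|\le u:=320K\nu/\alpha. \tag{12}$$

*Case 4: $S\ne\emptyset$ and $E_\pi G_0(\tau^*)\ge\nu/2$.* Take $s=8$ and $a=\alpha$. By (9), $\Phi_{G_0}(W_1\cap W^*)\ge\nu$. We claim that

$$\Phi_{G_0}(\emptyset)-\Phi_{G_0}(W_1)\le\Lambda:=\frac9\alpha\Bigl(35\nu+\frac1\alpha\Bigr). \tag{13}$$

In $\Phi_{G_0}(\emptyset)$ it suffices to consider $\tau\le\zeta\wedge\mu_{W_1}$, because nothing is gained later. Replace $\tau$ by $\tau\wedge\sigma$, where $\sigma=\sigma_{W_1}$, and charge the penalty for $W_1$. The payoff changes only on the event $\{\sigma\le\tau\}$. On that event, by the strong Markov property at $\sigma$, the conditional expected loss is at most $h+8/\alpha\le9/\alpha$. Comparing the intensities of jumps and marks again,
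$$P_\pi(\sigma\le\zeta\wedge\mu_{W_1})=\pi(W_1)+\frac1\alpha P_\pi(\mu_{W_1}\le\zeta\wedge\sigma)\le35\nu+\frac1\alpha.$$
This proves (13).

By (10), (13) and monotonicity, Lemma 4 applies to $\Phi_{G_0}$ with $U=W_1$. It gives
$$\Phi_{G_0}(W)\ge\nu-\frac{2520\,\nu}{\alpha^2}-\frac{72}{\alpha^3}\ge\frac\nu3-\frac{72}{\alpha^3}.$$
This is positive, because (12) implies $\nu\ge\alpha/(320K)\ge2^{24}/(320\alpha^3)$. So the triple is good.

*Case 5: $S\ne\emptyset$ and $E_\pi G_0(\tau^*)<\nu/2$.* No element of $W^*$ is marked before $\tau^*$. Hence $\sum_{k\in S}E_\pi G_k(\tau^*)>\nu/2$. Put
$$\lambda_k=\frac1u+\frac{\alpha^2\rho_k}{32}.$$
By (11) and (12), $\sum_{k\in S}\lambda_k\le2$. So some $k\in S$ satisfies $E_\pi G_k(\tau^*)\ge\nu\lambda_k/4$. For this $k$, take
$$s=\frac{16}{\lambda_k}\in[8,16u],\qquad a=\frac{4096}{\alpha^2\nu}>100.$$
By (9), $\Phi_{G_k}(W^*)\ge\nu$. For every $W$ we have $\Phi_{G_k}(W)\le s\rho_k\le\Lambda:=512/\alpha^2$. Lemma 4 with $U=V$ gives $\Phi_{G_k}(W)\ge\nu-8\Lambda/a=0$. The triple is good, and
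$$sa\le16\cdot\frac{320K\nu}\alpha\cdot\frac{4096}{\alpha^2\nu}=\frac{20\cdot2^{20}K}{\alpha^3}\le\frac54\alpha.$$

*The computation.* Each of the five constructions is determined by $M$, $\pi$ and the following choices: $\varepsilon$, $t$, $\nu$, $i$, the index $j$ or $k$, and one of the computed orderings. None of them uses $x$, $W^*$ or $S$. There are polynomially many choices, since $\log(\bar R\kappa_0)$ is polynomial in the input length. We run all five constructions for every choice, discarding those with $s<1$ or $a<2$.

For each gain used, $\theta$ is a function of a Markov chain with at most $3n$ states. For $G_k$, this chain records $X$ and one of three situations: no element $\succeq k$ has been marked, only $k$ among them has been marked, or some element $\succ k$ has been marked. So all our set functions are evaluated by linear systems or linear programs of polynomial size. By Lemma 3, every maximization in Lemma 4 is a submodular minimization.

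Finally, the formulas in the proof of Proposition 2 yield a vector $d\in[0,1]^n$ from every triple, good or not. These vectors form the required list. □

**Corollary 1** *Let $M$ be a rational $n\times n$ matrix.*

*i) If $M$ is a $B$-matrix, an upper bound for $\kappa(M)$ not exceeding $2^{18}\lceil n^{1/4}\rceil\kappa(M)$ can be computed in polynomial time.*

*ii) If $M$ is a $B_\pi^R$-matrix for some unknown $\pi\ge0$, an upper bound not exceeding $2^{18}n\,\kappa(M)$ can be computed in polynomial time.*

*Proof* For i), take $\pi=e/n$. For ii), Proposition 1 and Remark 2 of [14] give an explicit positive rational vector $\pi$ for which Definition 1 holds. □

The next example shows that (3) admits no such guarantee, however $\pi$ is chosen.

*Example 1* Fix $n\ge3$, let $C$ be the cyclic shift matrix, and let
$$M(\eta)=(1+\eta)I-C+ee^T,\qquad\eta>0.$$
This is a $B$-matrix with row sums $n+\eta$. Let $\pi>0$ be any vector satisfying Definition 1. Every column contains an off-diagonal entry $1$, so some row has $\gamma_j=1/\min_k\pi_k$, and hence $\beta_j\le\eta$. Thus the bound (3) is at least $(n-1)/\eta$.

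However, $M(0)$ has a positive definite symmetric part, so it is a $P$-matrix. By continuity, $\kappa(M(\eta))\to\kappa(M(0))<\infty$ as $\eta\to0$. So the bound $\hat\kappa$ stays bounded, while (3) tends to infinity.

## 5 A conditional limit on the accuracy for $B$-matrices

Fix $0<\delta<1$ and an integer $r\ge3$. We use the following special case of the Hypergraph Dense versus Random conjecture [2, Conjecture 1.5]. It asserts that no polynomial-time algorithm distinguishes, with high probability, between two kinds of $r$-uniform hypergraphs on $N$ vertices:

- *random:* each hyperedge is present independently with probability $N^{2-r}$;
- *dense:* the hypergraph is arbitrary, but some $\lfloor\sqrt N\rfloor$ vertices induce average degree at least $\lfloor\sqrt N\rfloor^{1-\delta}$.

**Theorem 2** *If this conjecture holds and $0<\delta<1/5$, then no polynomial-time algorithm computes, for all rational $n\times n$ $B$-matrices, an upper bound for $\kappa(M)$ within a factor $O(n^{1/5-\delta})$.*

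*Proof* Choose $r$ with $\delta(r-1)\ge3$, let $N$ be large, and put $k=\lceil N^{1-\delta}\rceil$. In the dense case, some $\lfloor\sqrt N\rfloor$ vertices contain at least $k$ hyperedges. In the random case, with high probability,

$$\text{every vertex set }Y\text{ with }|Y|\le N^{1-\delta}\text{ contains at most }|Y|\text{ hyperedges.} \tag{14}$$

Indeed, the probability of failure for some set of size $j$ is at most $N^j(3j^{r-1}N^{2-r})^j\le(3/N)^j$. We may assume that the number $m$ of hyperedges satisfies $k\le m\le N^2$, since otherwise counting decides the problem.

Set
$$\eta=\lfloor\sqrt N\rfloor/N,\qquad\mu=k/m,\qquad\lambda=\eta^2\mu/3,\qquad c=\lceil(N+1)/(\eta k)\rceil.$$
The indices of $M$ are $0$, the vertices $v$, and $c$ copies of each hyperedge $F$. Thus $cm\le n\le2cm=O(N^{5/2+\delta})$. With $\xi=-e^Tx/(n\mu)$, define
$$(Mx)_0=(1+\eta)x_0-\frac1N\sum_vx_v-\xi,\qquad(Mx)_v=(1+\eta)x_v-x_0,$$
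$$(Mx)_F=\lambda\Bigl(2x_F-\frac1r\sum_{v\in F}x_v-\xi\Bigr).$$
This is a $Z$-matrix with positive row sums plus a nonnegative matrix with constant rows. Hence it is a $B$-matrix.

*Dense case.* Let $Y$ have $\eta N$ vertices and contain $k$ chosen hyperedges. Put $x_0=1/\eta$, put $x_v=x_0/(1+\eta)$ for $v\notin Y$, and put $x_F=-z$ on the copies of the chosen hyperedges. Take $d_j=1$ at these indices, and $x_j=d_j=0$ elsewhere.

Choose $z$ so that $\xi=(3+\eta)/(1+\eta)\le3$, which makes $(Mx)_0=0$. Then
$$0<z=\frac{n\mu\xi+x_0+\sum_vx_v}{ck}\le7.$$
So $\|M_Dx\|_\infty=\lambda(2z+\xi)\le17\lambda$, and therefore $\lambda\kappa(M)\ge\sqrt N/17$.

*Random case.* Assume (14). By [5], there are $d\in\{0,1\}^n$ and $x$ with $\|M_Dx\|_\infty=\lambda$ and $\|x\|_\infty=\lambda\kappa(M)$. We may assume $\xi\ge0$. Let $Y=\{v:d_v=0\}$. If $d_0=1$, eliminating the $x_v$ gives

$$|px_0-\xi|\le2\lambda,\qquad p:=1+\eta-\frac{1-|Y|/N}{1+\eta}\ge\eta+\frac{|Y|}N. \tag{15}$$

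For either value of $d_0$, it follows that $x_0$ and all $x_v$ are at least $-3\lambda/\eta=-\eta\mu$. If $d_F=1$, then

$$2x_F\ge\xi-1+\frac1r\sum_{v\in F}x_v\ge\xi-2. \tag{16}$$

Hence $x\ge-e$. If $\xi\ge2$, then $x\ge-\eta\mu e$, which gives the contradiction $\xi\le\eta$. So $\xi<2$, and the rows $v$ and $F$ now give $\|x\|_\infty\le x_0^++2$.

Suppose that $x_0>3N^\delta$. Then $d_0=1$, and (15) gives $|Y|\le N^{1-\delta}$. For large $N$, every $v\notin Y$ has $x_v\ge(x_0-\lambda)/2\ge2r$. By (16), $x_F\ge-\eta\mu$ unless $F\subseteq Y$. By (14), at most $c|Y|$ components of $x$ are below $-\eta\mu$, and so $\xi\le\eta+|Y|/k$. Then (15) gives
$$x_0\le\frac{2\eta+|Y|/k}{\eta+|Y|/N}\le\max\{2,N^\delta\},$$
a contradiction. Therefore $\lambda\kappa(M)\le3N^\delta+2$.

The values of $\lambda\kappa(M)$ in the two cases differ by a factor $\Omega(N^{1/2-\delta})$, whereas $n^{1/5-\delta}=O(N^{1/2-2\delta})$. An algorithm as in the statement would distinguish them. □

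Under the conjecture, the best exponent attainable in polynomial time for $B$-matrices therefore lies between $1/5$ and $1/4$. We have not determined it.
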